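# THE PENNISI–MCCORMICK THEOREM WITHOUT COERCIVITY FOR QUADRATIC PROGRAMS IN SEPARABLE BANACH SPACES AND ALMOST EVERY RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $\mathbb R^n$, a KKT point is a strict local minimizer if the Hessian of the Lagrangian is positive on the nonzero critical directions. Byrd, Cocola, and Tapia carried this theorem of Pennisi and McCormick over to normed spaces. They kept the number of constraints finite, but replaced positivity by coercivity, which is stronger in infinite dimensions. We ask how much of the original statement survives for a quadratic objective and finitely many quadratic constraints, none assumed convex. We prove that in a separable Banach space positivity alone suffices for Lebesgue almost every right-hand side. No constraint qualification, Legendre condition, or second norm is assumed. Three examples, each with two equality constraints on a Hilbert space, mark the limits of this result. The exceptional right-hand sides can be dense in an open set, and they can have full Hausdorff dimension. Without separability they can include almost every point of an open set.

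**Key words.** nonlinear programming, second-order sufficiency, coercivity, quadratic constraints, infinite-dimensional spaces

**AMS subject classifications.** 90C20, 90C46, 90C48

## 1. Introduction.

We consider the family of problems

$$\begin{aligned}&\text{minimize}&&f(x)\\&\text{subject to}&&q_i(x)=b_i,\quad i=1,\dots,m,\\&&&q_i(x)\le b_i,\quad i=m+1,\dots,r,\end{aligned}\tag{1.1}$$

on a real normed space $X$, with the right-hand side $b\in\mathbb R^r$ as a parameter. Put $q=(q_1,\dots,q_r)$, $\Lambda=\mathbb R^m\times[0,\infty)^{r-m}$, and

$$\ell(x,\lambda)=f(x)+\lambda\cdot q(x).$$

Derivatives in $x$ are written with primes. A pair $(x,\lambda)\in X\times\Lambda$ is a *KKT point* if $x$ is feasible, $\lambda_i(q_i(x)-b_i)=0$ for all $i$, and $\ell'(x,\lambda)=0$. Constraint $i$ is *binding* if $q_i(x)=b_i$. The *critical cone* $\mathcal H(x,\lambda)$ consists of the $d\in X$ such that $q_i'(x)d\le0$ for every binding constraint, with equality if $i\le m$ or $\lambda_i>0$. The classical sufficiency theorem [19, 17, 11] reads as follows.

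**THEOREM 1.1 (Pennisi–McCormick).** *Let $X=\mathbb R^n$, and let $f$ and $q$ be of class $C^2$. If $(x,\lambda)$ is a KKT point and*

$$\ell''(x,\lambda)(d,d)>0\quad\text{for all nonzero }d\in\mathcal H(x,\lambda),\tag{1.2}$$

*then $x$ is a strict local solution of* (1.1).

For general $X$, call $b$ *exceptional* if (1.1) has a KKT point that satisfies (1.2) but is not a strict local solution. Call a function *quadratic* if it is the sum of a constant, a bounded linear functional, and a bounded quadratic form.

We study the size of the exceptional set when $f$ and the $q_i$ are quadratic. Theorem 3.5 shows that it is Lebesgue null if $X$ is a separable Banach space. Theorems 4.1 and 4.2 give the corresponding lower bounds for $r=2$. Separability cannot be dropped, "null" cannot be replaced by "nowhere dense," and Lebesgue measure cannot be replaced by a finer Hausdorff measure.

## 2. Past work on positivity and coercivity.

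Maurer and Zowe [16] showed that Theorem 1.1 fails for a quadratic objective on $\ell^2$ with infinitely many linear constraints. Byrd, Cocola, and Tapia [3, Theorem 3.4] proved that with finitely many constraints it holds in every normed space, once (1.2) is replaced by

$$\ell''(x,\lambda)(d,d)\ge\alpha\|d\|^2\quad\text{for all }d\in\mathcal H(x,\lambda)\tag{2.1}$$

for some $\alpha>0$. They remark that their method does not allow (2.1) to be weakened.

For general smooth data, some strengthening of (1.2) is needed. A standard example is

$$\text{minimize }\sum_k\big(x_k^2/k-x_k^3\big)\quad\text{over }(x,\sigma)\in\ell^2\oplus\mathbb R,\quad\text{subject to }\sigma=b.\tag{2.2}$$

Condition (1.2) holds at $x=0$, but the objective is negative when $x_k=2/k$ and the other coordinates vanish. Thus with cubic data every $b$ can be exceptional.

There are two established ways of avoiding (2.1). One assumes that $\ell''$ is a Legendre form [2, section 3.3], or imposes the more general nondegeneracy condition of Christof and Wachsmuth [7]. The conclusion is then quadratic growth in the norm of $X$. The other assumes coercivity in a weaker norm, together with estimates for the data in that norm; see Ioffe [12] and Casas and Tröltzsch [5]. For quadratic programs with convex quadratic constraints in Hilbert space, optimality conditions are given by Dong [8].

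The idea of discarding a null set of parameters comes from Spingarn and Rockafellar [20]. They showed that in $\mathbb R^n$ the strong second-order conditions are necessary for almost all right-hand sides and linear perturbations of the objective. Their argument uses Sard's theorem, which fails on $\ell^2$ even for polynomials [14, 15]. Our question concerns sufficiency, and we leave the objective fixed. We know of no earlier result of this kind that assumes only (1.2) in infinite dimensions.

Two devices in the proof have classical sources. The parametrization in Lemma 3.1 is a form of Minty's [18]. Lemma 3.2 adapts the cap covering argument of Ewald, Larman, and Rogers [10] and of Bárány and Larman [1]. A related theorem for the exact faces of a convex function is due to Caravenna and Daneri [4].

## 3. The Pennisi–McCormick theorem for almost every right-hand side.

Throughout this section $X$ is a separable Banach space, $r\ge1$, and $f$ and the $q_i$ are quadratic. We use the standard results of measure theory in [9] by name. Write

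$$J_x=q'(x),\qquad Q=q'',\qquad H_\lambda=\ell''(\cdot,\lambda).$$

The last two do not depend on $x$. We abbreviate $Q(d,d)$ to $Q(d)$ and $H_\lambda(d,d)$ to $H_\lambda(d)$.

The difficulty is that the constraint term $Q(d)$ can be much larger than $\sqrt{|H_\lambda(d)|}$, even for small $d$. We first encode the KKT points by convex functions on $\mathbb R^r$. A covering argument for these functions then controls the relevant components of $Q(d)$.

Call $(x,\lambda)\in X\times\Lambda$ *stationary* if $\ell'(x,\lambda)=0$. Such a pair is a KKT point for $b=q(x)$, with all constraints binding. Two stationary pairs satisfy

$$H_\lambda(\tilde x-x,\cdot)=\ell'(\tilde x,\lambda)=-(\tilde\lambda-\lambda)\cdot J_{\tilde x}.\tag{3.1}$$

A stationary pair is *definite* if $H_\lambda(d)>0$ for all nonzero $d\in\ker J_x$. In that case $J_x$ is injective on $\ker H_\lambda=\{n:H_\lambda(n,\cdot)=0\}$. This kernel is therefore finite dimensional, and there is $a_0>0$ such that

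$$|q(x+n)-q(x)|\ge a_0\|n\|\quad\text{for all small }n\in\ker H_\lambda.\tag{3.2}$$

A *chart* consists of a finite-dimensional subspace $E\subset X$, a closed ball $\Omega\subset\mathbb R^r$, and a number $R>0$, such that $H_\lambda$ is negative definite on $E$ for every $\lambda\in\Omega$. We allow $E=\{0\}$. For $\lambda\in\Omega$ we have

$$X=X_\lambda\oplus E,\qquad X_\lambda=\{d:H_\lambda(d,e)=0\text{ for all }e\in E\},$$

and the projections depend continuously on $\lambda$. A stationary pair *belongs to the chart* if $\|x\|\le R$, $\lambda\in\Omega$, and $H_\lambda\ge0$ on $X_\lambda$. These pairs form a closed set.

Countably many charts contain all definite pairs. Indeed, at a definite pair any subspace on which $H_\lambda$ is negative definite meets $\ker J_x$ trivially, so it has dimension at most $r$. Choose such a subspace $E$ of maximal dimension. After a small perturbation, it has a basis in a fixed countable dense subset of $X$. Maximality gives $H_\lambda\ge0$ on $X_\lambda$. Finally, take $R$ to be an integer and $\Omega$ to have rational center and radius.

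Fix a chart and a basis $(e_i)$ of $E$. For $\lambda\in\Omega$ define

$$\Phi(z,\lambda)=\max_{e\in E}\ell(z+e,\lambda)=\ell(z,\lambda)+\tfrac12u^TM^{-1}u,\tag{3.3}$$

where $u_i=\ell'(z,\lambda)e_i$ and $M_{ij}=-H_\lambda(e_i,e_j)$. The function $\Phi$ and its first two derivatives in $\lambda$ are bounded for $\|z\|\le R+1$ and $\lambda\in\Omega$. We may thus choose $\kappa>0$ so that, for all such $z$,

$$\Psi(z,\lambda)=\tfrac\kappa2|\lambda|^2-\Phi(z,\lambda)$$

is strongly convex in $\lambda\in\Omega$ with modulus $1$. Put

$$\psi(\lambda)=\sup_{\|z\|\le R+1}\Psi(z,\lambda),\qquad h(c)=\max_{\lambda\in\Omega}\big(c\cdot\lambda-\psi(\lambda)\big).$$

As the conjugate of a strongly convex function, $h$ is convex on $\mathbb R^r$ and has a Lipschitz gradient. Let

$$D(w,c)=h(w)-h(c)-\nabla h(c)\cdot(w-c)\ge0.$$

The *parameter* of a pair $(x,\lambda)$ in the chart is $c=\kappa\lambda-q(x)$.

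**LEMMA 3.1.** *Let $(x,\lambda)$ and $(\tilde x,\tilde\lambda)$ belong to the chart, with parameters $c$ and $\tilde c$.*

(i) *We have $\lambda=\nabla h(c)$, and $\Phi(z,\lambda)\ge\ell(x,\lambda)$ for all $z\in X$.*

(ii) *If $d\in X_\lambda$ and $\|d\|\le1$, then $D(c-\frac12Q(d),c)\le\frac12H_\lambda(d)$.*

(iii) $H_\lambda(\tilde x-x)=2D(\tilde c,c)-\kappa|\tilde\lambda-\lambda|^2$.

(iv) *If $\tilde x-x=d+e$ with $d\in X_\lambda$ and $e\in E$, then*

$$|\tilde\lambda-\lambda|^2+\|e\|^2+H_\lambda(d)\le C\,D(\tilde c,c),$$

*with $C$ independent of the two pairs.*

*Proof.* For $z=x+d$ with $d\in X_\lambda$, the vector $u$ in (3.3) vanishes. Hence

$$\Phi(x+d,\lambda)=\ell(x,\lambda)+\tfrac12H_\lambda(d),\qquad\nabla_\lambda\Phi(x+d,\lambda)=q(x+d).$$

Since $\Phi(\cdot,\lambda)$ is invariant under translation by $E$, it is minimized at $x$. In particular $\psi(\lambda)=\Psi(x,\lambda)$.

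Now let $\|d\|\le1$ and $w=\kappa\lambda-q(x+d)$. Convexity of $\Psi(x+d,\cdot)$ gives

$$\psi(\mu)\ge\psi(\lambda)-\tfrac12H_\lambda(d)+w\cdot(\mu-\lambda)\qquad(\mu\in\Omega).$$

For $d=0$ this says that $c$ is a subgradient of $\psi$ at $\lambda$, which completes (i). For general $d$ it gives

$$D(w,c)=h(w)+\psi(\lambda)-\lambda\cdot w\le\tfrac12H_\lambda(d).$$

Here $w=c-J_xd-\frac12Q(d)$. Averaging over $d$ and $-d$ proves (ii), because $D(\cdot,c)$ is convex.

By (i) and conjugacy,

$$D(\tilde c,c)=\psi(\lambda)-\psi(\tilde\lambda)-\tilde c\cdot(\lambda-\tilde\lambda).\tag{3.4}$$

Substitute $\psi(\lambda)=\frac\kappa2|\lambda|^2-\ell(x,\lambda)$, the same formula for $\psi(\tilde\lambda)$, and the definition of $\tilde c$. The right side becomes $\frac\kappa2|\tilde\lambda-\lambda|^2+\ell(\tilde x,\lambda)-\ell(x,\lambda)$, which proves (iii).

Strong convexity and (3.4) give $|\tilde\lambda-\lambda|^2\le2D(\tilde c,c)$. Applying (3.1) to $e$ gives $\|e\|\le C|\tilde\lambda-\lambda|$. Finally, $H_\lambda(d)=H_\lambda(\tilde x-x)-H_\lambda(e)$, so (iv) follows from (iii). ∎

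The next lemma is a density theorem for sublevel sets of $D$. These sets may be very elongated and need not shrink to points. For a closed cube $I\subset\mathbb R^r$, a point $c\in I$, and $\tau>0$, define the convex body

$$K_\tau(c)=\{w\in I:D(w,c)\le\tau\}.$$

Set $\gamma=4r+4$.

**LEMMA 3.2.** *Let $B\subset\mathbb R^r$ be compact, and let $\tau,\delta>0$. There is a Borel set $Z$ with $\operatorname{vol}Z\le(2r)^r\delta\operatorname{vol}I$ such that*

$$\operatorname{vol}\big(B\cap K_{\gamma\tau}(c)\big)\ge\delta\operatorname{vol}K_\tau(c)\quad\text{for all }c\in(B\cap I)\setminus Z.\tag{3.5}$$

*Proof.* By John's theorem [13], for each $c$ there are a point $p$ and an ellipsoid $\mathcal E$ centered at $0$ such that $p+\mathcal E\subset K_\tau(c)\subset p+r\mathcal E$. Call $p+\frac12\mathcal E$ the *core* of $c$. Its volume is at least $(2r)^{-r}\operatorname{vol}K_\tau(c)$.

Suppose the cores of $c$ and $\tilde c$ share a point $w$. The John inclusions for $\tilde c$ show that

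$$w^*=w-\frac{\tilde c-w}{2r+1}\in K_\tau(\tilde c).$$

The function $F=D(\cdot,c)-D(\cdot,\tilde c)$ is affine, with $F(w)\le\tau$ and $F(w^*)\ge-\tau$. Therefore

$$D(\tilde c,c)=F(\tilde c)=(2r+2)F(w)-(2r+1)F(w^*)\le\gamma\tau.$$

Among the points of $B\cap I$ that violate the inequality in (3.5), choose a maximal family $(c_i)$ with disjoint cores. This family is countable. By the preceding paragraph, every violating point lies in $Z=\bigcup_i\big(B\cap K_{\gamma\tau}(c_i)\big)$. Since the chosen cores are disjoint subsets of $I$,

$$\operatorname{vol}Z\le\delta\sum_i\operatorname{vol}K_\tau(c_i)\le(2r)^r\delta\operatorname{vol}I.\qquad∎$$

A *branch* is a continuous map $c\mapsto x(c)$ from a compact set $B\subset\mathbb R^r$ into $X$ such that each $(x(c),\nabla h(c))$ belongs to the chart and has parameter $c$. For a pair $(x,\lambda)$ in the chart and $\eta\in\mathbb R^r$, put

$$\begin{aligned}\nu(\eta)&=\sup\{|\eta\cdot J_xd|:d\in X_\lambda,\ H_\lambda(d)\le1\},\\\omega_\eta(\tau)&=\sup\{|\eta\cdot Q(d)|:d\in X_\lambda,\ \|d\|\le1,\ H_\lambda(d)\le\tau\}.\end{aligned}$$

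The following lemma is the main estimate. If $\sqrt{H_\lambda}$ controls the linear part of a combination of the constraints, then along a sequence of scales it also controls the quadratic part.

**LEMMA 3.3.** *On any branch, for almost every $c\in B$ at which the pair is definite,*

$$\liminf_{\tau\downarrow0}\frac{\omega_\eta(\tau)}{\sqrt\tau}<\infty\quad\text{for every }\eta\text{ with }\nu(\eta)<\infty.\tag{3.6}$$

*Proof.* (I) Suppose the pair at $c$ is definite. Then there is an integer $L$ such that

$$\|x(\tilde c)-x(c)\|\le L|\tilde c-c|\quad\text{whenever }\tilde c\in B\text{ and }D(\tilde c,c)=0.\tag{3.7}$$

Indeed, Lemma 3.1(iv) gives $\tilde\lambda=\lambda$. Hence $c-\tilde c=q(x(\tilde c))-q(x(c))$, and $x(\tilde c)-x(c)\in\ker H_\lambda$ by (3.1). For $\tilde c$ near $c$, continuity and (3.2) give (3.7). For the remaining $\tilde c$, use boundedness of the branch.

(II) Let $B_0$ be the set of $c\in B$ at which the pair is definite and (3.6) fails. Suppose it has positive outer measure. After passing to a subset, we may assume that one $L$ serves for all of $B_0$.

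By the density theorem for outer measure, there are cubes $I$ of arbitrarily small side $\rho<1$ such that $B_0\cap\frac12I$ has outer measure greater than $2^{-r-1}\operatorname{vol}I$. Here $\frac12I$ is the concentric cube of half the side. The size of $\rho$ is specified in (V).

Define $\delta$ by $4(2r)^r\delta=2^{-r-1}$. Put $\tau_j=\rho^j$, and let $Z_j$ be the set from Lemma 3.2 for $\tau=\tau_j$. By Fatou's lemma and Markov's inequality, the set on which

$$\liminf_n\frac1n\sum_{j=1}^n\mathbf 1_{Z_j}\ge\frac14$$

has volume at most $2^{-r-1}\operatorname{vol}I$. Choose $c\in B_0\cap\frac12I$ outside this set, and call $j$ *good* if $c\notin Z_j$. For infinitely many $n$, at least $3n/4$ of the indices $j\le n$ are good.

Let $(x,\lambda)$ be the pair at $c$. Choose a unit vector $\eta$ with $\nu(\eta)<\infty$ such that $\omega=\omega_\eta$ satisfies $\omega(\tau)/\sqrt\tau\to\infty$ as $\tau\downarrow0$. Below, $C$ denotes constants that depend only on the data, the chart, and $L$. Constants $C_*$ may also depend on $c$, $\eta$, and $\rho$, but not on $j$. Let

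$$s_j=\max\{|\eta\cdot(\tilde c-c)|:\tilde c\in B\cap K_{\gamma\tau_j}(c)\}.$$

(III) We bound $s_j$ from below. Fix $a\in(0,1]$ such that $a|Q(d)|\le\frac12$ for $\|d\|\le1$. Let $d\in X_\lambda$ satisfy $\|d\|\le1$ and $H_\lambda(d)\le\tau_{j-1}$. The point $c-\frac12a\rho Q(d)$ lies in $I$. By Lemma 3.1(ii), applied to $\sqrt{a\rho}\,d$, it lies in $K_{\tau_j}(c)$. Thus the width $w_j$ of $K_{\gamma\tau_j}(c)$ in the direction $\eta$ satisfies

$$w_j\ge\tfrac12a\rho\,\omega(\tau_{j-1}).$$

Convexity gives $K_{\gamma\tau_j}(c)-c\subset\gamma(K_{\tau_j}(c)-c)$. So for good $j$, the set $B$ occupies a fraction at least $\delta\gamma^{-r}$ of $K_{\gamma\tau_j}(c)$.

On the other hand, this body contains two cones over its largest cross section orthogonal to $\eta$, with heights adding up to $w_j$. Its volume is therefore at least $w_j/r$ times the area of that section. The slab $|\eta\cdot(w-c)|\le s_j$ thus occupies a fraction at most $2rs_j/w_j$ of the body. Comparing the two fractions gives

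$$\rho\,\omega(\tau_{j-1})\le Cs_j\quad\text{for good }j.\tag{3.8}$$

(IV) We bound $s_j$ from above. Let $c_j$ attain the maximum, put $\lambda_j=\nabla h(c_j)$, and write $x(c_j)-x=d_j+e_j\in X_\lambda\oplus E$. Lemma 3.1(iv) gives

$$|\lambda_j-\lambda|^2+\|e_j\|^2+H_\lambda(d_j)\le C\tau_j.$$

Every cluster point $\tilde c$ of $(c_j)$ lies in $B\cap I$ and satisfies $D(\tilde c,c)=0$. By continuity of the branch and (3.7), $\|d_j\|\le C\rho$ for large $j$. Dividing $d_j$ by a suitable constant multiple of $\rho$, we obtain

$$|\eta\cdot Q(d_j)|\le C\rho^2\omega(\tau_{j-2}).$$

We also have $|\eta\cdot J_xd_j|\le\nu(\eta)\sqrt{H_\lambda(d_j)}$ and

$$c_j-c=\kappa(\lambda_j-\lambda)-\big(q(x+d_j+e_j)-q(x+d_j)\big)-J_xd_j-\tfrac12Q(d_j).$$

Consequently

$$s_j\le C_*\sqrt{\tau_j}+C\rho^2\omega(\tau_{j-2})\quad\text{for large }j.\tag{3.9}$$

(V) Put $\phi_j=\omega(\tau_{j-1})/\sqrt{\tau_{j-1}}$, so that $\phi_j\to\infty$. By (3.8) and (3.9),

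$$\phi_j\le C_*+C\rho^{1/2}\phi_{j-1}\quad\text{for large good }j.$$

Since $C$ does not depend on $\rho$, we may take $\rho$ in (II) so small that $2C\rho^{1/4}\le1$. Once $\phi_j\ge2C_*$, we get $\phi_j\le\rho^{1/4}\phi_{j-1}$ for large good $j$. For every $j$, monotonicity of $\omega$ gives $\phi_j\le\rho^{-1/2}\phi_{j-1}$. Hence, for infinitely many $n$,

$$\phi_n\le C_*\rho^{3n/16-n/8}=C_*\rho^{n/16}.$$

This contradicts $\phi_n\to\infty$. ∎

We now deduce optimality by using the multipliers of neighboring problems.

**PROPOSITION 3.4.** *Let $(x,\lambda)$ be a definite pair on a branch, with parameter $c$, and suppose* (3.6) *holds. Suppose also that $c$ is a density point of $B$, that $\nabla h$ has a derivative $A$ at $c$, and that $\kappa A-\mathrm{Id}$ is invertible. Then $x$ is a local solution of* (1.1) *for $b=q(x)$. It is a strict local solution if* (1.2) *holds.*

*Proof.* Write $J=J_x$, $H=H_\lambda$, and $S=A(\kappa A-\mathrm{Id})^{-1}$. Give $E$ the inner product $\langle\cdot,\cdot\rangle=-H$, with norm $|\cdot|_E$. Define $T:E\to E$ by

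$$\langle T\xi,e\rangle=(SJ\xi)\cdot Je.$$

(I) Fix $\xi\in E$, and let $v=(\kappa A-\mathrm{Id})^{-1}J\xi$. Since $c$ is a density point, there are $c_t\in B$ with $c_t=c+tv+o(t)$ as $t\downarrow0$. The corresponding pairs $(x_t,\lambda_t)$ satisfy

$$x_t\to x,\qquad\lambda_t=\lambda+tSJ\xi+o(t),\qquad q(x_t)=q(x)+tJ\xi+o(t).\tag{3.10}$$

Both $D(c_t,c)$ and $D(c,c_t)$ equal $\frac12t^2\,v\cdot Av+o(t^2)$, and

$$v\cdot Av-\kappa|Av|^2=-\langle T\xi,\xi\rangle.$$

Applying Lemma 3.1(iii) in both orders, we find that

$$H(x_t-x)\ \text{ and }\ H_{\lambda_t}(x_t-x)\quad\text{both equal}\quad-t^2\langle T\xi,\xi\rangle+o(t^2).\tag{3.11}$$

Write $x_t-x=d_t+e_t\in X_\lambda\oplus E$. Restricting (3.1) to $E$ gives $e_t=tT\xi+o(t)$. Hence $d_t\to0$ and

$$H(d_t)/t^2\to\beta:=|T\xi|_E^2-\langle T\xi,\xi\rangle\ge0.$$

Expanding $q(x_t)$ about $x$ and using (3.10), we obtain

$$J(\xi-T\xi)=\frac{Jd_t}t+\frac{Q(d_t)}{2t}+o(1).\tag{3.12}$$

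(II) Let $\nu(\eta)<\infty$. By (3.6) there are $\tau_j\downarrow0$ with $\omega_\eta(\tau_j)\le C\sqrt{\tau_j}$. Given $\varepsilon>0$, put $t_j=\varepsilon\sqrt{\tau_j/(\beta+1)}$. For large $j$ we have $\|d_{t_j}/\varepsilon\|\le1$ and $H(d_{t_j}/\varepsilon)\le\tau_j$. Therefore

$$|\eta\cdot Q(d_{t_j})|\le C\varepsilon^2\sqrt{\tau_j}=C\varepsilon\sqrt{\beta+1}\,t_j.$$

Thus $\liminf_{t\downarrow0}|\eta\cdot Q(d_t)|/t=0$, and (3.12) yields

$$|\eta\cdot J(\xi-T\xi)|\le\nu(\eta)\sqrt\beta.\tag{3.13}$$

(III) The set $W=\{Jd:d\in X_\lambda,\ H(d)\le1\}\subset\mathbb R^r$ is convex and symmetric, and its support function is $\nu$. By (3.13) and separation, $J(\xi-T\xi)\in s\overline W$ for every $s>\sqrt\beta$. Since $0$ lies in the relative interior of $W$, it follows that $J(\xi-T\xi)\in sW$ for every such $s$.

So there is $d\in X_\lambda$ with $H(d)\le s^2$ and $d-(\xi-T\xi)\in\ker J$. Definiteness gives

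$$0\le H\big(d-(\xi-T\xi)\big)\le s^2-|\xi-T\xi|_E^2.$$

Letting $s\downarrow\sqrt\beta$ and expanding the square, we conclude that

$$\langle T\xi,\xi\rangle\ge|\xi|_E^2\quad\text{for all }\xi\in E.\tag{3.14}$$

In particular $T$ is invertible.

(IV) Let $z_n\to x$ be feasible points with $f(z_n)\le f(x)$. Let $\hat e_n$ be the component of $z_n-x$ in $E$. We claim that $\hat e_n=0$ for large $n$.

Otherwise, along a subsequence, $t_n=|\hat e_n|_E>0$ and $\hat e_n/t_n\to T\xi$ for some $\xi\ne0$. Let $(x_n,\lambda_n)$ be the pairs from (I) for this $\xi$ and $t=t_n$. For $e\in E$,

$$\ell'(z_n,\lambda_n)e=-\langle\hat e_n,e\rangle+(\lambda_n-\lambda)\cdot J_{z_n}e=o(t_n).$$

By (3.3) and Lemma 3.1(i),

$$\ell(z_n,\lambda_n)=\Phi(z_n,\lambda_n)-o(t_n^2)\ge\ell(x_n,\lambda_n)-o(t_n^2).$$

Since $\lambda_n\in\Lambda$ and $z_n$ is feasible, $\lambda_n\cdot(q(z_n)-q(x))\le0$. Using (3.11), we get

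$$\begin{aligned}f(z_n)-f(x)&\ge\ell(z_n,\lambda_n)-\ell(x,\lambda_n)\\&\ge-\tfrac12H_{\lambda_n}(x_n-x)-o(t_n^2)\\&=\tfrac12t_n^2\langle T\xi,\xi\rangle+o(t_n^2).\end{aligned}$$

By (3.14) this is positive for large $n$, a contradiction.

(V) Thus $z_n-x\in X_\lambda$ for large $n$. In

$$0\ge f(z_n)-f(x)=\tfrac12H(z_n-x)+\sum_i\lambda_i\big(b_i-q_i(z_n)\big),$$

every term on the right is nonnegative, so every term vanishes. Hence $f(z_n)=f(x)$, which proves that $x$ is a local solution.

The Cauchy–Schwarz inequality for $H$ on $X_\lambda$ also gives $z_n-x\in\ker H$, and this space is finite dimensional. If $z_n\ne x$ for infinitely many $n$, a subsequence of $(z_n-x)/\|z_n-x\|$ converges to a unit vector $d\in\ker H$. Feasibility and the identities $\lambda_i(b_i-q_i(z_n))=0$ give $d\in\mathcal H(x,\lambda)$. This is impossible under (1.2). ∎

**THEOREM 3.5.** *Let $X$ be a separable Banach space, and let $f,q_1,\dots,q_r$ be quadratic. For Lebesgue almost every $b\in\mathbb R^r$, every KKT point $(x,\lambda)$ of* (1.1) *has the following properties.*

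(a) *If* (1.2) *holds, then $x$ is a strict local solution.*

(b) *If $\ell''(x,\lambda)(d,d)>0$ merely for the nonzero $d$ with $q_i'(x)d=0$ for all binding $i$, then $x$ is a local solution.*

*Proof.* (I) Deleting the nonbinding constraints does not change the Lagrangian, the critical cone, or the feasible set near $x$. There are finitely many possible binding sets, and the product of a null set with a Euclidean space is null. If no constraint binds, the hypothesis makes $f$ strictly convex and the conclusion is immediate.

So it suffices to treat KKT points at which all constraints bind. Under either hypothesis these are definite pairs. Since countably many charts contain them, we may fix one chart.

(II) Let $G\subset\mathbb R^r\times X$ be the set of $(c,x)$ such that $(x,\nabla h(c))$ belongs to the chart and has parameter $c$. This set is closed.

We use the measurable projection and selection theorems [6, Theorems III.23 and III.30]. Since $X$ is complete and separable, they show that the projection of $G$ to $\mathbb R^r$ is Lebesgue measurable. They also provide a sequence of measurable maps on this projection whose values at each $c$ form a dense subset of the fiber $G_c$.

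If the pair $(x,\nabla h(c))$ is definite, then $x$ is isolated in $G_c$ by (3.1) and (3.2). It is therefore the value at $c$ of one of these maps. Applying Lusin's theorem to each map, we obtain countably many branches that contain every definite pair of the chart whose parameter lies outside a fixed null set.

(III) By Lemma 3.3, the density theorem, and Rademacher's theorem, we can enlarge this null set to a null set $Z$ with the following property. Every definite pair of the chart with parameter outside $Z$ satisfies the hypotheses of Proposition 3.4, except possibly the invertibility of $\kappa A-\mathrm{Id}$.

The right-hand side belonging to the parameter $c$ is

$$b(c)=\kappa\nabla h(c)-c.$$

This map is Lipschitz, so $b(Z)$ is null. Its derivative is $\kappa A-\mathrm{Id}$, so the area formula shows that the set where this matrix is singular also has a null image. Proposition 3.4 applies for every $b$ outside these two images. ∎

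## 4. Lower bounds for the exceptional set.

In all the examples below, the constraint gradients are linearly independent at the offending KKT points, and these points are not even nonstrict local solutions. For a set $\Gamma\subset[0,1]$, let $\mathbf e_\theta$, $\theta\in\Gamma$, be the unit vectors of $\ell^2(\Gamma)$.

**THEOREM 4.1.** *Let $\Sigma=\{b\in\mathbb R^2:0<b_2<b_1-1\}$. There is a problem with a quadratic objective and two quadratic equality constraints*

(a) *on a nonseparable Hilbert space, for which almost every $b\in\Sigma$ is exceptional;*

(b) *on a separable Hilbert space, for which the exceptional right-hand sides are dense in $\Sigma$.*

*Proof.* Let $g\in C^1[0,1]$ be a primitive of a strictly increasing singular function, with $g'(0)=0$ and $g'(1)=1$. Thus $g$ is strictly convex and $g''=0$ almost everywhere. For a dense set $\Gamma\subset[0,1]$, consider on $\ell^2(\Gamma)\oplus\mathbb R$ the problem

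$$\begin{aligned}&\text{minimize}&&\sum_\theta g(\theta)x_\theta^2-\tfrac12\sigma^2\\&\text{subject to}&&\sum_\theta x_\theta^2=b_1,\qquad\sum_\theta\theta x_\theta^2+\sigma=b_2.\end{aligned}\tag{4.1}$$

(I) Fix $y\in\Gamma$ and $b_1>0$. For $\lambda=(yg'(y)-g(y),-g'(y))$, the Lagrangian is

$$\sum_\theta a_\theta x_\theta^2-\tfrac12\sigma^2-g'(y)\sigma,\qquad a_\theta=g(\theta)-g(y)-g'(y)(\theta-y).$$

Here $a_y=0$, and $a_\theta>0$ for $\theta\ne y$. So $(\sqrt{b_1}\,\mathbf e_y,-g'(y))$ gives a KKT point for

$$b_2=P(y):=b_1y-g'(y).$$

The critical directions $(d,s)$ are those with $d_y=0$ and $s=0$. Hence (1.2) holds.

For $0<\tau<b_1$ and $\theta\in\Gamma\setminus\{y\}$, the point

$$\big(\sqrt{b_1-\tau}\,\mathbf e_y+\sqrt\tau\,\mathbf e_\theta,\ -g'(y)-\tau(\theta-y)\big)$$

is feasible and lies within $O(\sqrt\tau)$ of the KKT point. The objective changes by

$$\tau a_\theta-\tfrac12\tau^2(\theta-y)^2.$$

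If $g''(y)=0$, then $a_\theta=o((\theta-y)^2)$. For each $\tau$ the change is then negative for $\theta$ near $y$, so $b$ is exceptional.

(II) For $b\in\Sigma$ we have $P(0)<b_2<P(1)$. Let $y(b)$ be the least solution of $P(y)=b_2$ in $[0,1]$. This function of $b$ is lower semicontinuous, hence Borel, and it is strictly increasing in $b_2$. Since $g'$ increases,

$$0<\tilde b_2-b_2\le b_1\big(y(b_1,\tilde b_2)-y(b_1,b_2)\big)\quad\text{for }b_2<\tilde b_2.$$

Thus $P$ is Lipschitz on the range of $y(b_1,\cdot)$ and maps null subsets of that range to null sets. By Fubini's theorem, $g''(y(b))=0$ for almost every $b\in\Sigma$. Taking $\Gamma=[0,1]$ proves (a).

For (b), choose a countable set of such $b$ that is dense in $\Sigma$. Let $\Gamma$ consist of the corresponding points $y(b)$ and the rationals in $[0,1]$. ∎

In the next example the KKT points vary continuously, so uncountably many of them fit in a separable space.

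**THEOREM 4.2.** *Let $\varphi$ be continuous and increasing, with $\varphi(0)=0$ and $\varphi(t)/t^2\to\infty$ as $t\downarrow0$. There is a problem on a separable Hilbert space, with a quadratic objective and two quadratic equality constraints, whose exceptional set has positive Hausdorff measure for the gauge $\varphi$. In particular, the exceptional set can have Hausdorff dimension $2$.*

*Proof.* (I) Choose positive integers $n_j$ such that $n_{j+1}>n_j+j$ and $\varphi(t)\ge2^{j^2}t^2$ for $t\le2^{-n_j}$. Let $Y\subset[0,\frac12]$ be the compact set of sums $\sum_{n\ge2}\epsilon_n2^{-n}$, where $\epsilon_n\in\{0,1\}$ and

$$\epsilon_n=0\quad\text{whenever }n_j<n\le n_j+j\text{ for some }j.$$

Let $\Gamma$ be the set of dyadic rationals in $[0,1]$. Let $Y_0$ be obtained from $Y$ by removing every point that is a nearest point of $Y$ to some $\theta\in\Gamma$. Only countably many points are removed. For $y\in Y_0$,

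$$a_\theta:=(\theta-y)^2-\operatorname{dist}(\theta,Y)^2>0\quad\text{for all }\theta\in\Gamma.$$

For each $j\ge2$ we have $Y\subset2^{-n_j}(\mathbb Z+[0,2^{-j}])$. If $y\in2^{-n_j}(k+[0,2^{-j}])$, put $\theta_j=2^{-n_j}(k+\frac12)\in\Gamma$. Then

$$|\theta_j-y|\le\tfrac12\,2^{-n_j},\qquad\operatorname{dist}(\theta_j,Y)\ge\big(\tfrac12-2^{-j}\big)2^{-n_j}.$$

It follows that

$$a_{\theta_j}/(\theta_j-y)^2\to0.\tag{4.2}$$

(II) Let $V$ be the backward shift on $\ell^2$. For $|y|<1$, the kernel of $V-y$ is spanned by the unit vector $k_y=\sqrt{1-y^2}\,(1,y,y^2,\dots)$. On $\ell^2\oplus\ell^2(\Gamma)\oplus\mathbb R$ consider

$$\begin{aligned}&\text{minimize}&&\|Vu\|^2+\sum_\theta\big(\theta^2-\operatorname{dist}(\theta,Y)^2\big)x_\theta^2-\sigma^2\\&\text{subject to}&&\|u\|^2+\sum_\theta x_\theta^2=b_1,\qquad\langle Vu,u\rangle+\sum_\theta\theta x_\theta^2+\sigma=b_2.\end{aligned}\tag{4.3}$$

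Let $y\in Y_0$ and $0<b_1<1$. For $\lambda=(y^2,-2y)$, the Lagrangian is

$$\|(V-y)u\|^2+\sum_\theta a_\theta x_\theta^2-\sigma^2-2y\sigma.$$

So $(\sqrt{b_1}\,k_y,0,-y)$ gives a KKT point for $b_2=(b_1-1)y$.

A critical direction $(v,d,s)$ satisfies $v\perp k_y$ and $s=-\sqrt{b_1}\,\langle(V-y)v,k_y\rangle$. On such a direction, half the Hessian is at least

$$(1-b_1)\|(V-y)v\|^2+\sum_\theta a_\theta d_\theta^2.$$

This is positive unless the direction is zero, so (1.2) holds.

For $0<\tau<b_1$, the point

$$\big(\sqrt{b_1-\tau}\,k_y,\ \sqrt\tau\,\mathbf e_\theta,\ -y-\tau(\theta-y)\big)\tag{4.4}$$

is feasible and lies within $O(\sqrt\tau)$ of the KKT point. It changes the objective by $\tau a_\theta-\tau^2(\theta-y)^2$. By (4.2), this is negative for $\theta=\theta_j$ and $j$ large. Hence $(b_1,(b_1-1)y)$ is exceptional.

(III) Let $\mu$ be the probability measure on $Y$ under which the unrestricted digits are independent and uniform. It has no atoms, so $\mu(Y_0)=1$.

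Suppose $n_j<n\le n_{j+1}$. At most $1+j^2$ of the first $n$ digits are prescribed. A dyadic interval of length $2^{-n}$ therefore has measure at most $2^{1+j^2-n}$.

Push the product of Lebesgue measure on $(0,\frac12)$ and $\mu$ forward by $(b_1,y)\mapsto(b_1,(b_1-1)y)$. This map has a Lipschitz inverse. Hence a set of diameter $t\in(2^{-n},2^{1-n}]$ receives mass at most

$$C2^{j^2}t^2\le C\varphi(t),$$

with $C$ an absolute constant. The resulting measure has total mass $\frac12$ and is carried by the exceptional set. Summing over any sufficiently fine cover shows that this set has positive Hausdorff measure for $\varphi$. Taking $\varphi(t)=t^2\log(1/t)$ for small $t$ gives dimension $2$. ∎

A small change in (4.3) shows that Theorem 3.5 covers points beyond the reach of coercivity. Delete the term $\operatorname{dist}(\theta,Y)^2$. The computation in step (II) then gives a KKT point with an indefinite Hessian satisfying (1.2), for every $0<b_1<1$ and every nondyadic $y\in(0,1)$. The corresponding $b$ fill a triangle up to a null set. Theorem 3.5 shows that for almost all of them the point is a strict local solution.

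Yet for fixed $\tau$, the points (4.4) are at distance at least $\sqrt\tau$ from that solution, while their objective excess $\tau(1-\tau)(\theta-y)^2$ is arbitrarily small. There is thus no growth of any order in the norm of $X$. Neither (2.1) nor any other condition that implies quadratic growth in that norm applies.

In summary, for quadratic data on a separable Banach space, the coercivity assumption of [3] can be replaced by the original Pennisi–McCormick condition outside a null set of right-hand sides. Example (2.2) shows that the degree cannot be raised, and Theorem 4.1(a) shows that separability is needed. Theorems 4.1(b) and 4.2 show how large the null set can be. Unlike [3], our proof uses completeness of $X$, in the selection step, and we make no claim for incomplete spaces.
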